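\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Distributed Randomized Kaczmarz with Optimal Linear Speedup\\ for Any Fraction of Adversarial Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaczmarz solvers that run on untrusted workers protect themselves by giving the same row to many workers. The mode-based method of Li, Huang and Needell spends $n$ answers on one Kaczmarz step. Its error bound after $t$ iterations decays like $\alpha^t$, where $\alpha$ is the classical contraction factor, down to a horizon that grows with the adversarial errors. We give each worker its own rows and audit only a small fraction of the resulting steps. For every consistent system of full column rank and every adversary rate $p<1$, the bound becomes $\alpha^{(1-\eps)(1-p)nt}$, with no horizon. The adversaries may collude, adapt and make errors of any size. The output is a single vector when the reliable workers form a plurality, and a list of at most $\lfloor 1/(1-p)\rfloor$ vectors in general. Both the speedup $(1-p)n$ and the list size are optimal in the worst case.
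\end{abstract}

\section{Introduction}
A distributed solver should become faster as workers are added, even if some of them return wrong results. Voting on every result works against this goal, because the extra workers repeat one another. We study how much of this repetition is needed for the randomized Kaczmarz (RK) method \cite{SV}.

Let $A\in\mathbb{R}^{m\times d}$ have full column rank and nonzero rows $A_i$, let $b\in\mathbb{R}^m$, and let $x^*$ minimize $\|Ax-b\|$. Norms without a subscript are Euclidean or spectral. Put $a_i=A_i^\top/\|A_i\|$ and $\beta_i=b_i/\|A_i\|$. An RK step draws row $i$ with probability $\|A_i\|^2/\|A\|_F^2$ and sets
\[
x\leftarrow x+(\beta_i-\ip{a_i}{x})\,a_i .
\]
If $Ax^*=b$, each step multiplies the expected squared error by at most
\[
\alpha=1-\sigma_{\min}^2(A)/\|A\|_F^2 .
\]

Following Li, Huang and Needell \cite{LHN}, we consider one server and $N$ workers, of which $h=(1-p)N\ge1$ are reliable. In one iteration the server sends one \emph{query} $(i,x)$ to each of at most $n\le N$ workers. A reliable worker answers with the residual $\beta_i-\ip{a_i}{x}$. The server knows $A$ and $h$, but not which workers are reliable. It never reads $b$: a server with trusted access to $b$ could compute a residual as cheaply as it applies an update.

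In \cite{LHN} the adversarial workers are divided into $k$ categories, and category $\ell$ adds a fixed error vector $e_\ell$ to $b$. The server sends the same query to $n$ random workers and uses the mode of their answers. For consistent systems, the main theorem \cite[Theorem 3.3]{LHN} states that
\begin{equation}\label{eq:old}
\E\|x_t-x^*\|^2\le\alpha^{t}\|x_0-x^*\|^2+\frac{1-\alpha^{t}}{\sigma_{\min}^2(A)}\sum_{\ell=1}^k q_\ell\|e_\ell\|^2 ,
\end{equation}
where $q_\ell$ is the probability that category $\ell$ supplies the mode, given that there is one. The exponent does not grow with $n$, and the adversaries can make the second term as large as they wish.

We allow a stronger adversary. Iterations are grouped into \emph{epochs} of a fixed length. Before each epoch the adversary chooses the set $H$ of $h$ workers that will be reliable during it. The other workers answer arbitrarily. They may collude, and they may know $A$, $b$ and everything that has happened so far, with one exception: the new rows assigned to a reliable worker, and its answers to them, are hidden until the server starts to use them. The adversaries of \cite{LHN} are a special case.

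\subsection{Contribution}
Our results are as follows.
\begin{enumerate}
\item[(i)] For every $p<1$, $n\le N$ and $\eps\in(0,1)$, we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\E\min_{x\in\mathcal L_t}\|x-x^*\|^2\le\alpha^{(1-\eps)(1-p)nt}\,\|x_0-x^*\|^2
\end{equation}
at the end of every epoch (Theorem~\ref{thm:main}). The epoch length does not depend on $A$, $b$ or the target accuracy. The list $\mathcal L_t$ has at most $\lfloor1/(1-p)\rfloor$ elements. It has exactly one if the reliable workers form a plurality, which is the situation that mode-based methods are designed for. The theorem also covers inconsistent systems, with a horizon that does not depend on the adversarial errors.
\item[(ii)] When the set of adversaries is fixed, we allow much shorter epochs at the price of a constant prefactor (Theorem~\ref{thm:static}). For matrices of large stable rank, we obtain \eqref{eq:new} with a server that computes no inner products and with no rows hidden (Theorem~\ref{thm:avg}).
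\item[(iii)] No method satisfies \eqref{eq:new} for all matrices with $(1-\eps)(1-p)$ replaced by a constant larger than $1-p$, or with a shorter list (Theorem~\ref{thm:lower}).
\end{enumerate}

The main difficulty is that most answers are never checked, while one false answer can undo all earlier progress. We show that a block of $s$ Kaczmarz steps can be made safe in mean square by two votes and on the order of $\sqrt s$ random checks. This needs no estimate of the current error and no incoherence of $A$.

\subsection{Related work}
\noindent\textbf{Kaczmarz method.}
The rate $\alpha$ is due to Strohmer and Vershynin \cite{SV}, and the horizon for inconsistent systems was studied in \cite{Needell,ZF}. Averaging of parallel steps is analyzed in \cite{MTMN}. Quantile methods \cite{HNRS}, including a recent version with a whitelist \cite{SHR}, tolerate a small fraction of arbitrary corruptions under randomness or incoherence assumptions on the rows.

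The closest work after \cite{LHN} is that of Huang, Li and Needell \cite{HLN}. They use $d_0$ rows per iteration and send each to several workers. For row-normalized $A$, their Theorem~3.5 gives the factor $1-Q_{\min}d_0(1-\alpha)$, where $Q_{\min}\le1$ is a mode probability. It assumes that every error category is smaller than the reliable one, and its horizon again grows with the errors. They also allow a row to be available to only some of the workers, whereas here, as in \cite{LHN}, any worker can be given any row.

\medskip
\noindent\textbf{Distributed computing.}
DRACO \cite{DRACO} corrects $f$ adversaries by using redundancy $2f+1$. Gupta and Vaidya \cite{GV} check at random, call in more workers after a disagreement, and remove the workers that are caught. They also suggest checking outliers more often. Gorbunov et al.\ \cite{GBDR} combine random checks with clipping and recover the leading term of the parallel SGD rate under a bounded variance assumption. Both \cite{GV} and \cite{GBDR} assume a fixed reliable majority, and we borrow the pattern of checking and escalating from them. Sampling items in proportion to their size is a standard device in auditing; see, e.g., \cite{APR}.

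Lists are the usual remedy for an adversarial majority \cite{CSV}. They have been used for regression from batches \cite{DJKS,DKKLP} and for federated learning \cite{LiDFL}, under moment assumptions on the data or the gradient noise. To our knowledge, no earlier result gives the Kaczmarz rate per reliable answer for arbitrary matrices.

\section{Algorithm}
Algorithm~\ref{alg:main} has two integer parameters, the block length $s$ and the audit size $R$. Put $K=\lfloor N/h\rfloor$. The server keeps disjoint \emph{groups} of workers, each of size at least $h$. The remaining workers form the block-list $B$. A group $G$ has an iterate $x_G$, whose value at the start of the epoch is denoted by $\bar x_G$.

\medskip
\noindent\textbf{Queries and claims.}
After Line~\ref{line:regroup}, every query of the epoch to a member of $G$ is made at the point $\bar x_G$. If a worker is asked about the same row more than once in this part of the epoch, its first answer replaces the later ones. A missing answer is recorded as $0$. An answer $r$ on row $i$ amounts to the \emph{claim} that $\beta_i$ equals $r+\ip{a_i}{\bar x_G}$.

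\medskip
\noindent\textbf{Polls.}
To \emph{poll} $G$ on a row, the server sends that row to every member of $G$ and splits $G$ according to the answers. Parts with fewer than $h$ members go to $B$. The other parts become groups and inherit $x_G$ and $\bar x_G$.

\medskip
\noindent\textbf{Regrouping.}
The groups are stored as the leaves of a decision tree. A poll turns a leaf into a node labeled by the query. This node has one child for each surviving part, and the edge to the child is labeled by that part's answer. A node with no group below it is deleted, and a node with one child is replaced by that child. The tree therefore has at most $K$ leaves and stores at most $K-1$ queries.

To \emph{regroup}, the server empties $B$, sends the stored queries to all $N$ workers, and routes each worker down the tree by its answers. A worker whose answer matches no edge goes to $B$. A leaf that receives fewer than $h$ workers is deleted, and these workers also go to $B$. The other leaves keep their iterates.

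\begin{algorithm}[ht]
\caption{\textsc{Audited distributed randomized Kaczmarz}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_0$, $h$, $s$, $R$. Start with one group of all workers, with iterate $x_0$.
\FOR{each epoch}
\STATE Regroup.\label{line:regroup}
\STATE Set $\bar x_G=x_G$ for every group $G$.
\STATE For each worker, draw an independent \emph{block} of $s$ i.i.d.\ rows from the RK distribution. Ask each worker outside $B$ about its own block.\label{line:collect}
\FOR{each worker $w$, in uniformly random order}
\STATE Write $G(w)$ for the current group of $w$. If at any point $w\in B$, go to the next worker.
\STATE Renumber the normalized rows in the block of $w$ as $a_1,\dots,a_s$, with claims $c_1,\dots,c_s$. Set $z_0=x_{G(w)}$ and, for $j=1,\dots,s$,\label{line:trial}
\[
y_j=c_j-\ip{a_j}{z_{j-1}},\qquad z_j=z_{j-1}+y_ja_j .
\]
\STATE For $v=\bar x_{G(w)}$ and for $v=z_0$, poll $G(w)$ on a row $j$ that maximizes $|c_j-\ip{a_j}{v}|$.\label{line:max}
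\STATE If $y\ne0$, ask each member of $G(w)$ about $R$ rows of the block. All these \emph{audit} rows are drawn independently, row $j$ with probability $|y_j|/\|y\|_1$.\label{line:audit}
\STATE While a member of $G(w)$ disagrees with $w$ on one of its audit rows, poll $G(w)$ on that row.\label{line:dispute}
\STATE Set $x_{G(w)}=z_s$.\label{line:accept}
\ENDFOR
\ENDFOR
\STATE \textbf{Output}: the list of the iterates $x_G$.
\end{algorithmic}
\end{algorithm}

\medskip
\noindent\textbf{Cost.}
Line~\ref{line:collect} takes $\lceil Ns/n\rceil$ iterations if the workers are visited cyclically. We count the other queries in \emph{sweeps}. A sweep gives each worker at most one query and takes $\lceil N/n\rceil$ iterations. Regrouping takes fewer than $N$ sweeps. Lines~\ref{line:max} and~\ref{line:audit} take $R+2$ sweeps per block. Each poll in Line~\ref{line:dispute} strictly refines the partition of the workers into groups and block-listed singletons, so an epoch has fewer than $N$ such polls. An epoch therefore fits into
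\begin{equation}\label{eq:T}
T=\lceil Ns/n\rceil+N(R+4)\lceil N/n\rceil
\end{equation}
iterations, and we charge exactly $T$ for it. The server's vector arithmetic costs $O(d)$ per answer, which is the order of the cost of sending a query. We write $\mathcal L_t$ for the list after $t$ iterations.

\section{Theoretical Results}
We first analyze a single block, then prove convergence, and finally give the lower bounds. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering\small
\begin{tabular}{||c|l||}
\hline
$N$, $n$ & Number of workers in total and per iteration\\ \hline
$H$, $h$ & Reliable workers of the current epoch, and their number\\ \hline
$\gamma$ & Reliable fraction $1-p=h/N$\\ \hline
$K$ & Bound $\lfloor1/\gamma\rfloor$ on the list size\\ \hline
$s$, $R$, $T$ & Block length, audit size, epoch length\\ \hline
$\theta$ & Audit strength $hR/\sqrt s$\\ \hline
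$M$ & $A^\top A/\|A\|_F^2$, the mean of $a_ia_i^\top$ under RK sampling\\ \hline
$\omega$ & $\|b-Ax^*\|^2/\|A\|_F^2$\\ \hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{Reliable and Adversarial Blocks}

\begin{lemma}\label{lem:group}
At all times the tree has a leaf whose path from the root carries only correct answers. In each epoch, after regrouping, the group at this leaf contains $H$. If no poll ever has $h$ or more workers giving the same wrong answer, then this is the only leaf.
\end{lemma}

\begin{proof}
Initially the path is empty. Regrouping routes all of $H$ to the leaf in question, so it survives. In a poll of its group, all of $H$ give the correct answer and so lie in one surviving part. Deleting other leaves and removing nodes with one child preserve the property. Under the last hypothesis, no part with a wrong answer survives a poll, so the tree never branches.
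\end{proof}

We call this group the \emph{true group} and its iterate the \emph{true iterate}. The last hypothesis of the lemma is what we mean by a \emph{reliable plurality}. It always holds if $p<1/2$. It also holds in the model of \cite{LHN} when each category has fewer than $h$ members and no two categories make the same nonzero error on a row.

For a block $a_1,\dots,a_s$ with true values $\beta_1,\dots,\beta_s$, define
\[
\xi_j=\beta_j-\ip{a_j}{x^*},\qquad V=\Big(\sum_{j=1}^s\xi_j^2\Big)^{1/2},\qquad Z(v)=\max_{j\le s}|\ip{a_j}{v-x^*}| .
\]
Under RK sampling, $\E\xi_j^2=\omega$ and $\E[\xi_ja_j]=A^\top(b-Ax^*)/\|A\|_F^2=0$. The next lemma bounds $Z$ by the progress that a reliable block makes.

\begin{lemma}\label{lem:reliable}
Fix $x$, let $e_0=x-x^*$, and let $e_j$ be the error after $j$ correct RK steps from $x$ along a random block. Put $P(x)=\sum_{j=0}^{s-1}\E[e_j^\top Me_j]$. Then
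\begin{gather}
\E\|e_s\|^2=\|e_0\|^2-P(x)+s\omega,\qquad P(x)\ge(1-\alpha^s)\|e_0\|^2,\label{eq:reliable}\\
\E Z(x)^2\le 6P(x).\label{eq:Z}
\end{gather}
\end{lemma}

\begin{proof}
The two terms in $e_j=(I-a_ja_j^\top)e_{j-1}+\xi_ja_j$ are orthogonal. Hence
\[
\E\|e_j\|^2=\E\|e_{j-1}\|^2-\E[e_{j-1}^\top Me_{j-1}]+\omega\le\alpha\,\E\|e_{j-1}\|^2+\omega .
\]
Summing the equalities gives the identity in \eqref{eq:reliable}. Iterating the inequalities gives $\E\|e_s\|^2\le\alpha^s\|e_0\|^2+s\omega$, and the lower bound on $P(x)$ follows.

Let $\mu_j=\E e_j=(I-M)^je_0$ and $P_0=\sum_{j=0}^{s-1}\mu_j^\top M\mu_j$. Jensen's inequality gives $P_0\le P(x)$. For $q\in[0,1]$ and $0\le j\le s$,
\[
(1-q^j)^2\le1-q^{2s}\le2(1-q)\sum_{l=0}^{s-1}q^{2l}.
\]
Applying this to the eigenvalues of $I-M$ gives $\|e_0-\mu_j\|^2\le2P_0$. Since the $a_j$ are unit vectors,
\[
Z(x)\le\max_{j}\big(\|e_0-\mu_{j-1}\|+|\ip{a_j}{\mu_{j-1}}|\big)\le\sqrt{2P_0}+\Big(\sum_{j=1}^s\ip{a_j}{\mu_{j-1}}^2\Big)^{1/2}.
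\]
The last sum has expectation $P_0$. By Minkowski's inequality, $\E Z(x)^2\le(\sqrt2+1)^2P_0\le6P(x)$.
\end{proof}

Now let $w$ be any worker that is in the true group when its turn begins, and let $\bar x$ be the true iterate at the start of the epoch. We say that the block of $w$ \emph{passes} if the two claims polled in Line~\ref{line:max} are true, and so are the claims of $w$ on all audit rows sent to $H$. If the block does not pass, then Line~\ref{line:max} or Line~\ref{line:dispute} separates $w$ from $H$, and the true iterate remains $z_0$. If it passes, the true iterate at the end of the turn is $z_0$ or $z_s$. The next lemma shows that a harmful block is unlikely to pass, however large its errors are.

\begin{lemma}\label{lem:audit}
Condition on the history up to the turn of $w$, including its rows and claims, and let $Z=\min\{Z(\bar x),Z(z_0)\}$. There is a number $u\ge0$, determined by this history, such that the block passes with probability at most $\exp(-u)$ and, if it passes,
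\begin{equation}\label{eq:damage}
\|z_s-x^*\|^2-\|z_0-x^*\|^2\le\Big(V+\frac{2u(Z+V)}{\theta}\Big)^2 .
\end{equation}
If $\theta\ge4$, the squared error of the true iterate therefore increases by at most $2V^2+5Z^2/\theta^2$ in conditional expectation.
\end{lemma}

\begin{proof}
If $y=0$, take $u=0$. Otherwise let $\Lambda=\{j:c_j\ne\beta_j\}$ and
\[
u=hR\sum_{j\in\Lambda}|y_j|\big/\|y\|_1 .
\]
We may assume that the two polled claims are true, since otherwise the block cannot pass. Then $w$ is still in the true group in Line~\ref{line:audit}, and $H$ receives $hR$ independent audit rows. They all miss $\Lambda$ with probability $(1-u/(hR))^{hR}\le\exp(-u)$. Also, $\|y\|_1\le\sqrt s\,\|y\|$ gives
\begin{equation}\label{eq:mass}
\sum_{j\in\Lambda}|y_j|\le u\|y\|/\theta .
\end{equation}

We next bound the size of each false claim. Let $v\in\{\bar x,z_0\}$. Every true residual satisfies $|\beta_j-\ip{a_j}{v}|\le Z(v)+V$. The claimed residual $c_j-\ip{a_j}{v}$ of largest magnitude is a true one, so all claimed residuals obey the same bound. Hence
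\begin{equation}\label{eq:size}
|c_j-\beta_j|\le2(Z+V)\qquad\text{for all }j.
\end{equation}

Since $z_{j-1}=z_j-y_ja_j$ and $\ip{a_j}{z_j}=c_j$,
\[
\|z_j-x^*\|^2-\|z_{j-1}-x^*\|^2=-y_j^2+2y_j\xi_j+2y_j(c_j-\beta_j).
\]
We sum over $j$ and use the Cauchy--Schwarz inequality, \eqref{eq:mass} and \eqref{eq:size}. The left side of \eqref{eq:damage} is then at most
\[
-\|y\|^2+2\|y\|\Big(V+\frac{2u(Z+V)}{\theta}\Big),
\]
and maximizing over $\|y\|$ proves \eqref{eq:damage}.

For $\theta\ge4$, the right side of \eqref{eq:damage} is at most $2(1+u/2)^2V^2+8u^2Z^2/\theta^2$. The last assertion follows on multiplying by $\exp(-u)$, because $(1+u/2)^2\le\exp(u)$ and $8u^2\exp(-u)\le32\exp(-2)<5$.
\end{proof}

\subsection{Convergence Guarantee}

\begin{theorem}\label{thm:main}
Let $0\le p<1$, $1\le n\le N$ and $0<\eps<1$. Run Algorithm~\ref{alg:main} with
\[
R=\Big\lceil\frac{720}{\eps^2\gamma^3}\Big\rceil,\qquad s=\Big\lceil\frac{5NR}{\eps}\Big\rceil ,
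\]
so that $T=O\big(N^2/(n\eps^3\gamma^3)\big)$. For every $A$ of full column rank, every $b$, every adversary and every positive multiple $t$ of $T$,
\begin{equation}\label{eq:main}
\E\min_{x\in\mathcal L_t}\|x-x^*\|^2\le\alpha^{(1-\eps)(1-p)nt}\|x_0-x^*\|^2+\Big(\frac{6}{\gamma\,\sigma_{\min}^2(A)}+\frac{3Ns}{\|A\|_F^2}\Big)\|b-Ax^*\|^2 .
\end{equation}
In particular, \eqref{eq:new} holds for consistent systems. The list has at most $\lfloor1/(1-p)\rfloor$ elements, and exactly one under a reliable plurality.
\end{theorem}

\begin{proof}
The statements about the list follow from Lemma~\ref{lem:group} and the fact that groups are disjoint and have at least $h$ members. We prove \eqref{eq:main} for the true iterate.

\emph{Step 1: parameters.} Put $\delta=N/\theta^2$ and $\tau=\alpha^{hs}$. Since $s\le6NR/\eps$,
\begin{equation}\label{eq:delta}
\delta=\frac{Ns}{h^2R^2}\le\frac{6}{\eps\gamma^2R}\le\frac{\eps\gamma}{120}.
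\end{equation}
In particular $\theta\ge4$. By \eqref{eq:T} and $\lceil N/n\rceil\le2N/n$,
\begin{equation}\label{eq:Tbound}
T\le\frac Nn\big(s+1+2N(R+4)\big)\le\frac Nn\Big(s+\frac52NR\Big)\le\Big(1+\frac\eps2\Big)\frac{Ns}{n}.
\end{equation}

\emph{Step 2: one turn.} Fix an epoch and condition on all earlier epochs and on $H$. This fixes the starting true iterate $\bar x$. Write
\[
D_0=\|\bar x-x^*\|^2,\qquad P=P(\bar x),\qquad P'=P-(1-\alpha^s)D_0 .
\]
By \eqref{eq:reliable}, $P'\ge0$. Condition also on the order of the workers, and let $D_i$ be the expected squared error of the true iterate after $i$ turns.

Suppose that the $i$th worker is in $H$. It stays in the true group and its claims are true, so the true iterate takes $s$ correct RK steps. Its rows have been neither used by the server nor seen by the adversary, so they are independent of the point where these steps begin. By \eqref{eq:reliable},
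\begin{equation}\label{eq:good}
D_i\le\alpha^sD_{i-1}+s\omega,\qquad\text{and if $i=1$, then}\quad D_1=\alpha^sD_0-P'+s\omega .
\end{equation}

Suppose instead that the $i$th worker is not in $H$. If it is outside the true group, the true iterate does not move. Otherwise Lemma~\ref{lem:audit} applies. The rows of its block were drawn by the server, so $\E V^2=s\omega$, and $\E Z(\bar x)^2\le6P$ by \eqref{eq:Z}. Moreover, $Z(v)\le\|v-x^*\|$ for every $v$. Thus
\begin{equation}\label{eq:bad}
D_i\le D_{i-1}+2s\omega+\frac5{\theta^2}\min\{D_{i-1},\,6P\}.
\end{equation}

\emph{Step 3: one epoch.} Let $D$ be the average of $D_N$ over the random order. We claim that
\begin{equation}\label{eq:epoch}
D\le\tau^{1-\eps/2}D_0+3Ns\omega .
\end{equation}

If $\tau<1/2$, we use the first term of the minimum in \eqref{eq:bad}. Exactly $h$ turns are reliable, so for every order
\[
D_N\le\exp(5\delta)\,(\tau D_0+2Ns\omega).
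\]
By \eqref{eq:delta}, $\exp(5\delta)\le2^{\eps/2}\le3/2$. Since $2^{\eps/2}\tau\le\tau^{1-\eps/2}$, this gives \eqref{eq:epoch}.

If $\tau\ge1/2$, we use the second term of the minimum. Unrolling \eqref{eq:good} and \eqref{eq:bad}, and using $\alpha^{(h-1)s}\ge\tau$, gives
\[
D_N\le\tau D_0-\tau P'\,\mathbf 1\{\text{the first worker is in }H\}+30\delta P+2Ns\omega .
\]
The first worker is in $H$ with probability $\gamma$. Substituting $P=P'+(1-\alpha^s)D_0$, we get
\[
D\le\big(\tau+30\delta(1-\alpha^s)\big)D_0+(30\delta-\gamma\tau)P'+2Ns\omega .
\]
The coefficient of $P'$ is negative by \eqref{eq:delta}. Since $1-\alpha^s\le1-\tau\le\ln(1/\tau)$ and $\tau\ge1/2$,
\[
\tau+30\delta(1-\alpha^s)\le\tau\big(1+60\delta\ln(1/\tau)\big)\le\tau^{1-60\delta}\le\tau^{1-\eps/2}.
\]
This proves \eqref{eq:epoch} in both cases.

\emph{Step 4: all epochs.} We apply \eqref{eq:epoch} $t/T$ times. By \eqref{eq:Tbound}, the resulting exponent of $\alpha$ is
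\[
\Big(1-\frac\eps2\Big)\frac{hst}{T}\ge\frac{1-\eps/2}{1+\eps/2}\,\gamma nt\ge(1-\eps)\gamma nt .
\]
For the additive terms, note that $\tau^{1-\eps/2}\le\exp(-hs(1-\alpha)/2)$, and that $1/(1-\exp(-v))\le1+1/v$ for $v>0$. Their sum is therefore at most
\[
\frac{3Ns\omega}{1-\tau^{1-\eps/2}}\le3Ns\omega+\frac{6\omega}{\gamma(1-\alpha)},
\]
which is the second term of \eqref{eq:main}.
\end{proof}

The epochs in Theorem~\ref{thm:main} are long because a worker that is caught may return in the next epoch. If the adversaries are fixed, as in \cite{LHN}, each of them can be expelled from the true group only once, and a constant $\theta$ is enough.

\begin{theorem}\label{thm:static}
Suppose that $Ax^*=b$ and that $H$ is the same in every epoch. Run Algorithm~\ref{alg:main} without Line~\ref{line:regroup}, with any $s$ and $R$ such that $\theta>2$. Then no reliable worker is ever block-listed, the list size is as in Theorem~\ref{thm:main}, and for every positive multiple $t$ of $T$,
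\[
\E\min_{x\in\mathcal L_t}\|x-x^*\|^2\le\Big(1-\frac4{\theta^2}\Big)^{-pN}\alpha^{(hs/T)\,t}\,\|x_0-x^*\|^2 .
\]
\end{theorem}

\begin{proof}
Polls never split $H$, so the conclusions of Lemma~\ref{lem:group} still hold. Let $x$ be the true iterate and $F$ the number of adversarial workers in the true group. Without regrouping, $F$ never increases. Define $\Phi=(1-4/\theta^2)^{-F}\|x-x^*\|^2$.

A reliable turn multiplies $\Phi$ by at most $\alpha^s$ in conditional expectation. The turn of a worker outside the true group leaves $\Phi$ unchanged. Consider an adversarial worker in the true group, and let $\pi\le\exp(-u)$ be the probability that its block passes. If it passes, then \eqref{eq:damage} with $V=0$ and $Z\le\|x-x^*\|$ shows that $\Phi$ is multiplied by at most $1+4u^2/\theta^2$. If it does not, then $x$ is unchanged and $F$ drops by at least one. The expected factor is at most
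\[
\pi\Big(1+\frac{4u^2}{\theta^2}\Big)+(1-\pi)\Big(1-\frac4{\theta^2}\Big)=1+\frac4{\theta^2}\big(\pi(1+u^2)-1\big)\le1,
\]
because $1+u^2\le\exp(u)$ for $u\ge0$. There are $ht/T$ reliable turns, $F=pN$ initially, and $\Phi\ge\|x-x^*\|^2$ throughout. The bound follows.
\end{proof}

Table~\ref{tab:speedup} evaluates Theorem~\ref{thm:static} for worker counts and adversary rates used in the experiments of \cite{LHN}. The entries are computed from the formulas and are not simulation results.

\begin{table}[ht]
\centering\small
\begin{tabular}{||c|c|c|c|c|c|c||}
\hline
$p$ & $R$ & $s$ & $T$ & prefactor & $hs/T$ & $(1-p)n$\\ \hline
$0.2$ & $3$ & $3600$ & $8600$ & $<316$ & $33.5$ & $40$\\
$0.2$ & $10$ & $40000$ & $82800$ & $<316$ & $38.6$ & $40$\\ \hline
$0.8$ & $10$ & $2500$ & $7800$ & $<10^{10}$ & $6.4$ & $10$\\
$0.8$ & $50$ & $62500$ & $135800$ & $<10^{10}$ & $9.2$ & $10$\\ \hline
\end{tabular}
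\caption{The exponent $hs/T$ of $\alpha$ per iteration, for $N=100$, $n=50$ and $\theta=4$. The corresponding exponent in \eqref{eq:old} is $1$.}\label{tab:speedup}
\end{table}

In Line~\ref{line:trial} the server uses inner products with the rows to bring the reported residuals up to date. For matrices of large stable rank this is unnecessary. In the \emph{additive variant} of Algorithm~\ref{alg:main}, $y_j$ is simply the answer of $w$ on its $j$th row. Line~\ref{line:max} polls one row that maximizes $|y_j|$, and Line~\ref{line:accept} adds $\sum_jy_ja_j$ to $x_{G(w)}$. As in \cite{LHN}, the only vector operation of the server is then to add multiples of rows.

\begin{theorem}\label{thm:avg}
Take the parameters of Theorem~\ref{thm:main}. If $Ax^*=b$ and $\|A\|_F/\|A\|\ge4N^2s^2/(\eps h)$, then the additive variant satisfies \eqref{eq:new} at every positive multiple of $T$. This holds even if the adversary sees all rows as soon as they are drawn.
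\end{theorem}

\begin{proof}
Condition on the earlier epochs and on $H$. Let $e=\bar x-x^*$ and $g=e^\top Me$. Number the rows of the epoch from $1$ to $Ns$ and put $\rho_j=-\ip{a_j}{e}$, so that $\E\rho_j^2=g$. Let $S$ index the rows of the blocks that are added to the true iterate. The squared error at the end of the epoch is
\[
\|e\|^2+\sum_{j\in S}\big(-y_j^2+2y_j(y_j-\rho_j)\big)+\sum_{j,l\in S,\ j\ne l}y_jy_l\ip{a_j}{a_l}.
\]
Let $Z_w$ be the maximum of $|\rho_j|$ over the block of $w$, so that $\E Z_w^2\le sg$. An added block has passed, so its entries satisfy $|y_j|\le Z_w$.

Each reliable block is added and contributes $-sg$ to the first sum in expectation. For an adversarial block, define $u$ as in Lemma~\ref{lem:audit}. The block is added with probability at most $\exp(-u)$, and by \eqref{eq:mass} it then contributes at most $-\|y\|^2+4u\|y\|Z_w/\theta\le4u^2Z_w^2/\theta^2$. As $4u^2\exp(-u)<3$, the adversarial blocks together contribute at most $3\delta sg\le\eps hsg/4$ in expectation.

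For the second sum, we use $|y_jy_l|\le(y_j^2+y_l^2)/2$ and bound $y_j^2$ by the sum of $\rho_i^2$ over the block of $j$. This leaves at most $N^2s^3$ terms $\rho_i^2|\ip{a_j}{a_l}|$ with $j\ne l$, and we may drop the restriction to $S$. In each term one of $j,l$ differs from $i$. Integrating over that row first bounds the expectation of the term by $\|M\|^{1/2}g$. Since $\|M\|^{1/2}=\|A\|/\|A\|_F$, the second sum has expectation at most $\eps hsg/4$.

Finally, $g\ge(1-\alpha)\|e\|^2$. By Bernoulli's inequality, the expected squared error is at most
\[
\big(1-(1-\eps/2)hs(1-\alpha)\big)\|e\|^2\le\alpha^{(1-\eps/2)hs}\|e\|^2 .
\]
Step 4 of the proof of Theorem~\ref{thm:main} completes the argument.
\end{proof}

\subsection{Optimality}
The following bounds apply to every method that learns about $b$ through queries, whatever its computing power. They use only fixed adversaries with fixed error vectors, so they already hold for the adversaries of \cite{LHN}.

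\begin{theorem}\label{thm:lower}
Let $A=I_d$ and $x_0=0$. Consider a randomized method that runs for $t$ iterations and outputs a list $\mathcal L$ of at most $K'$ vectors.
\begin{enumerate}
\item[(a)] There is an instance with $\|x^*\|=1$ and one error category for which
\[
\E\min_{x\in\mathcal L}\|x-x^*\|^2\ge1-\frac{(1-p)nt+K'}{d}.
\]
\item[(b)] If $K'<K\le d$, there is an instance with $\|x^*\|=1$ for which $\E\min_{x\in\mathcal L}\|x-x^*\|^2\ge1/(2K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f_1,\dots,f_d$ be the standard basis.

(a) Choose an index $i$ and an $h$-element set $H$ independently and uniformly, and let $b=x^*=f_i$. The adversarial workers answer as if $b=0$. Fix the random choices of the method, and let $\mathcal L^0$ be its output in the reference run in which all workers answer as if $b=0$. The actual run agrees with the reference run unless the latter sends row $i$ to a member of $H$. This event $\mathcal E$ has probability at most $\gamma nt/d$. Since $\|x-f_i\|^2=1-(2\ip{x}{f_i}-\|x\|^2)$,
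\[
\min_{x\in\mathcal L}\|x-f_i\|^2\ge1-\mathbf 1_{\mathcal E}-\sum_{x\in\mathcal L^0}\big(2\ip{x}{f_i}-\|x\|^2\big)_+ .
\]
Fix $x$, and suppose that $2\ip{x}{f_i}-\|x\|^2$ is positive for exactly $r$ indices $i$. These positive values sum to at most $2\sqrt r\|x\|-r\|x\|^2\le1$. The last sum in the display therefore has expectation at most $K'/d$. The bound holds on average over $(i,H)$, and hence for some choice of them.

(b) Take $K$ disjoint sets of $h$ workers. Let the $\ell$th set answer as if $b=f_\ell$, and let any remaining workers answer as if $b=0$. The same run is valid for each of the $K$ instances $x^*=f_\ell$. The open balls of radius $1/\sqrt2$ around $f_1,\dots,f_K$ are disjoint, so one of them contains no point of $\mathcal L$. Averaging over $\ell$ proves the claim.
\end{proof}

For $A=I_d$ we have $\alpha^{cnt}=1-cnt/d+O(d^{-2})$ as $d\to\infty$. By part (a), a guarantee $\alpha^{cnt}\|x_0-x^*\|^2$ that holds for all matrices at time $t$ forces $c\le1-p+K'/(nt)$. If it holds at arbitrarily large times with lists of bounded size, then $c\le1-p$. The exponent in Theorem~\ref{thm:main} is optimal in this sense, for every $p$, $n$ and $N$. Faster rates for particular matrices, or with a prefactor larger than one, are not excluded. Part (b) shows that the list size is optimal.

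\section{Conclusion}
Adversarial workers need not create a horizon for randomized Kaczmarz, and guarding against them requires almost no redundancy. For any adversary rate below one, nearly every reliable answer contributes a full Kaczmarz step to the rate, and this is the best possible in the worst case.

The epoch length in Theorem~\ref{thm:main} is large, and we have not tried to optimize it. Like the mode, our polls rely on reliable workers returning identical answers. We leave open whether the same speedup is possible when reliable answers carry independent noise, or when the reliable set changes at every iteration.

\end{document}
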